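# The number of matrix-vector products needed to find all spectral gaps of a symmetric matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products with a real symmetric $n\times n$ matrix are needed to find its spectral gaps of relative width at least $\theta$, with failure probability $\delta$. Let $\rho=\log\frac{1+\theta}{1-\theta}$. Benzi, Rinelli and Simunec showed that about $\rho^{-1}\log(n\theta^{-1/2}\delta^{-2})$ Lanczos iterations give such a guarantee for each gap separately, under assumptions on the Ritz values and on an error estimator. We give a test that needs neither assumption and is correct at $J$ points simultaneously after $\rho^{-1}(L+\log L+20)$ iterations, where $L=\log(n\min\{J,1/\theta\}/\delta^2)$. The case $J=\infty$ covers the whole real line. For $n\ge(L/\theta)^{21}$ we prove that every adaptive randomized algorithm needs $\rho^{-1}(L-9\log L-O(1))$ products. In this range, the coefficients of the terms due to the dimension, the failure probability and the number of gaps are therefore all sharp.

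**Keywords:** spectral gap, Lanczos algorithm, polynomial filter, matrix-vector complexity.

## 1. Introduction

A spectral gap of a real symmetric matrix $A\in\mathbb R^{n\times n}$ is an interval free of eigenvalues. We ask how much it costs to find all sufficiently wide gaps when $A$ is available only through matrix-vector products. Such gaps locate the Fermi level of an insulator, and they govern the stability of invariant subspaces and of spectral clustering; see [3] for these applications.

Benzi, Rinelli and Simunec [3] detect gaps by approximating quadratic forms of spectral projectors with the Lanczos algorithm. For a relative width $\theta$ and a failure probability $\delta$, their analysis prescribes one Gaussian starting vector $x$ and
$$
m\ \ge\ 1+\frac1\rho\log\frac{2eC_\theta\|x\|_2^2}{\delta^2},\qquad \rho=\log\frac{1+\theta}{1-\theta},\quad C_\theta=1+\frac{1-\theta}{\sqrt{\pi\theta}} \tag{1.1}
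$$
iterations. This count assumes that no Ritz value lies in the gap; otherwise $\theta$ is halved. It also assumes that an a posteriori error estimate is as accurate as the a priori bound. The probability $\delta$ refers to one gap, although there can be of order $1/\theta$ of them. Finally, the single starting vector is selected by minimizing an upper bound, which leaves open whether another algorithm could do better.

We remove the two assumptions, obtain a guarantee for all gaps at once, and prove a matching lower bound. For large $n$, and up to an iterated logarithm in the numerator, the optimal number of products is
$$
\frac{\log(n/\delta^2)}{\rho}\quad\text{for one gap},\qquad\qquad \frac{\log\big(n/(\theta\delta^2)\big)}{\rho}\quad\text{for all gaps}.
$$
Replacing $\delta$ by $\theta\delta$ in the first expression would give twice the additional cost shown in the second. The saving arises because an eigenvalue is masked mainly by the eigenvalues near it, and different gaps must share the $n$ eigenvalues of $A$. Our test exploits this by calibrating itself on the nearby spectrum.

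Section 2 describes the problem and the algorithm, which is analyzed in Section 3. Section 4 develops the lower bound. The two bounds are combined in Theorem 5.1 and compared with earlier work in Section 5, and Section 6 concludes. We assume exact arithmetic throughout.

## 2. Algorithm overview

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, let $u_1,\dots,u_n$ be orthonormal eigenvectors, and let $\Lambda(A)$ be the spectrum. We fix $\theta\in(0,\frac12]$, $\delta\in(0,\frac13]$ and $J\in\{1,2,\dots\}\cup\{\infty\}$, and put
$$
J_\theta=\min\{J,1/\theta\},\qquad L=\log(nJ_\theta/\delta^2).
$$
Note that $2\theta\le\rho\le2.2\,\theta$ and $L\ge\log 9$.

### 2.1. Reliable gap detection

We call $\mu\in\mathbb R$ *$\theta$-separated* if
$$
\operatorname{dist}(\mu,\Lambda(A))\ge\theta\|A-\mu I\|_2>0 .
$$
For $\mu$ between two eigenvalues, this says that the relative gap at $\mu$, as defined in [3], is at least $\theta$.

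An algorithm computes $m$ products $Av_1,\dots,Av_m$, where $v_t\in\mathbb R^n$ may depend on a random seed and on the earlier products. It then reports a set $\mathcal G\subset\mathbb R$. All choices are assumed measurable.

The output is *correct on* $\mathcal M\subset\mathbb R$ if $\mathcal G\cap\mathcal M$ contains every $\theta$-separated point of $\mathcal M$ and no eigenvalue. The algorithm is *$(\theta,\delta,J)$-reliable* if, for every symmetric $A$ and every fixed set $\mathcal M$ of at most $J$ points, its output is correct on $\mathcal M$ with probability at least $1-\delta$. For $J=\infty$ we take $\mathcal M=\mathbb R$.

For $J=1$, any fixed interval containing an eigenvalue is reported with probability at most $\delta$, which is the type of guarantee sought in [3]. For $J=\infty$, with probability at least $1-\delta$ the algorithm reports the $\theta$-separated part of every gap, and everything it reports is free of eigenvalues.

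### 2.2. Polynomial filters

Let $\mathcal T_l$ be the Chebyshev polynomial of degree $l$, and let $k$ be the smallest odd integer with $k\ge1/\theta$. Define the polynomials
$$
f(t)=\mathcal T_l\Big(\frac{1+\theta^2-2t^2}{1-\theta^2}\Big),\qquad F(t)=\frac{\sin(k\arcsin t)}{kt},
$$
of degrees $2l$ and $k-1$. The first amplifies a neighborhood of the origin. For $0\le\eta\le1$,
$$
|f(t)|\le1\quad(\theta\le|t|\le1),\qquad f(t)\ge\tfrac12e^{(1-\eta^2)l\rho}\quad(|t|\le\eta\theta). \tag{2.1}
$$
The second bound holds because $s\mapsto\operatorname{arccosh}(1+s)$ is concave, vanishes at $0$, and equals $\rho$ at $s=2\theta^2/(1-\theta^2)$. The second polynomial is a window:
$$
|F(t)|\le\min\{1,1/(k|t|)\}\quad(|t|\le1),\qquad F(t)\ge\tfrac12\quad(|t|\le1/(3k)). \tag{2.2}
$$
We report $\mu$ when $f$ fails to increase the norm of the windowed starting vector.

### 2.3. One Lanczos run for all $\mu$

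After $m$ products, the Lanczos algorithm started at $x$ gives $AV_m=V_{m+1}\underline T_m$. The Ritz values are the eigenvalues of the leading $m\times m$ block $T_m$ of $\underline T_m$. If $\widehat T$ is any symmetric tridiagonal matrix of order $m+1$ whose first $m$ columns are $\underline T_m$, then
$$
\|p(A)x\|_2=\|x\|_2\,\|p(\widehat T)e_1\|_2\qquad(\deg p\le m). \tag{2.3}
$$
For $\deg p<m$ the same identity holds with $T_m$. If the process breaks down, we stop it, and the identity holds for all degrees with the last tridiagonal matrix.

> **Algorithm 1.** Input: $A,\theta,\delta,J$.
>
> 1. Set $a_0=\frac12(L+\log L)+7$, $l=\lceil a_0/\rho\rceil$ and $m=2l+k-1$.
> 2. Run $m$ Lanczos iterations from $x\sim\mathcal N(0,I_n)$.
> 3. Dilate the convex hull of the Ritz values by a factor $3$ about its midpoint. Call the resulting interval $\mathcal I$ and its length $d$.
> 4. Report every $\mu\notin\mathcal I$. If $d>0$, also report every $\mu\in\mathcal I$ such that, for some $b\ge d/6$,
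> $$\Big\|f\Big(\frac{A-\mu I}{b}\Big)F\Big(\frac{A-\mu I}{d}\Big)x\Big\|_2\le\Big\|F\Big(\frac{A-\mu I}{d}\Big)x\Big\|_2. \tag{2.4}$$

By (2.3), the last step needs no further products with $A$. Remark 3.4 replaces the search over $b$ by a short finite search.

## 3. Algorithm analysis

The coefficients $\xi_i=u_i^Tx$ are independent standard Gaussian variables. An eigenvalue can be missed only when its coefficient is small, so we begin with a standard estimate of the type used in [10, 13].

**Lemma 3.1.** *If $e_1,\dots,e_n\in[0,1]$ and $Q\ge2$, then*
$$\mathbb P\Big(Q^2\xi_i^2\le\sum_je_j\xi_j^2\Big)\le \frac1Q\Big(\sum_je_j\Big)^{1/2}.$$

*Proof.* The event implies $(Q^2-1)\xi_i^2\le\sum_{j\ne i}e_j\xi_j^2$. Condition on the right-hand side, use $\mathbb P(|\xi_i|\le t)\le\sqrt{2/\pi}\,t$, and apply Jensen's inequality. Finally, $\frac2\pi(Q^2-1)^{-1}\le Q^{-2}$. ∎

**Theorem 3.2.** *For every $n$, Algorithm 1 is $(\theta,\delta,J)$-reliable and uses at most $(L+\log L+20)/\rho$ products.*

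*Proof.* We have $m\le2a_0/\rho+3+1/\theta$ and $\rho(3+1/\theta)<6$, which gives the cost. Scalar matrices are treated correctly. Otherwise $d>0$ almost surely, and by scaling we may assume $\lambda_n-\lambda_1=1$. Then $d\le3$.

If $\mu$ is $\theta$-separated, then $b=\|A-\mu I\|_2\ge\frac12\ge d/6$ satisfies (2.4), by (2.1). Hence $\mu$ is reported. It remains to bound the probability of reporting an eigenvalue that belongs to $\mathcal M$. Put $a=l\rho\ge a_0$.

Let $p$ be $\mathcal T_{m-1}$ transplanted to the convex hull of the Ritz values, so that $\|p(A)x\|_2\le\|x\|_2$. If $\lambda_n\notin\mathcal I$, then $|p(\lambda_n)|\ge\mathcal T_{m-1}(3)\ge2e^a$, and so $4e^{2a}\xi_n^2\le\|x\|_2^2$. The same applies to $\lambda_1$. By Lemma 3.1, $\Lambda(A)\subset\mathcal I$ except with probability $\sqrt n\,e^{-a}$. Assume this inclusion, which gives $d\ge1$.

Let $h=\theta/(6\sqrt a)$, so that $h\le1/(3k)$. Choose a maximal family $\{\lambda_i\}_{i\in\mathcal N}$ of eigenvalues in $\mathcal M$ with mutual distances greater than $h$. This family is deterministic, and
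$$
|\mathcal N|\le\min\{J,1+1/h\}\le7\sqrt a\,J_\theta .
$$
Set $e_{ij}=\min\{1,16/(k^2|\lambda_i-\lambda_j|^2)\}$. Comparison with an integral gives, for every $j$,
$$
\sum_{i\in\mathcal N}e_{ij}\le2+\frac{16}{kh}\le98\sqrt a. \tag{3.1}
$$

Suppose that an eigenvalue $\mu\in\mathcal M$ is reported, and take $i\in\mathcal N$ with $|\lambda_i-\mu|\le h$. Since $b\ge\frac16$, (2.1) with $\eta=a^{-1/2}$ and (2.2) show that the left-hand side of (2.4) is at least $Q|\xi_i|$, where $Q=e^{a-1}/4$.

If $|\lambda_j-\lambda_i|\ge4/k$, then $|\lambda_j-\mu|\ge\frac34|\lambda_j-\lambda_i|$. Thus (2.2) gives $F((\lambda_j-\mu)/d)^2\le e_{ij}$ for all $j$. Consequently
$$Q^2\xi_i^2\le\sum_je_{ij}\xi_j^2,$$
an event that no longer involves $\mu$, $b$ or $d$. By Lemma 3.1, the Cauchy–Schwarz inequality and (3.1), the total failure probability is at most
$$
\sqrt n\,e^{-a}+\frac1Q\sum_{i\in\mathcal N}\Big(\sum_je_{ij}\Big)^{1/2}
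\le\sqrt n\,e^{-a}+\frac{\sqrt{686\,anJ_\theta}}{Q}\le300\sqrt{anJ_\theta}\,e^{-a}.
$$
The last expression decreases for $a\ge a_0$. At $a_0$ it equals $300e^{-7}\sqrt{a_0/L}\,\delta$, which is below $\delta$ because $a_0\le4L$. ∎

**Remark 3.3.** For $J=1$ the window and the interval $\mathcal I$ can be omitted: report $\mu$ if $\|f((A-\mu I)/b)x\|_2\le\|x\|_2$ for some $b>0$. Lemma 3.1 with $Q=f(0)\ge e^{l\rho}/2$ shows that $2+\rho^{-1}\log(4n/\delta^2)$ products suffice.

**Remark 3.4.** For a finite implementation, run the algorithm with $(1-1/L)\theta$ in place of $\theta$. Try only the values $b=\frac d6(1-1/L)^{-i}$, $i\ge0$, up to the first one exceeding $d$. When $\Lambda(A)\subset\mathcal I$, each $\theta$-separated point of $\mathcal I$ passes the test for one of them. This adds $O(1/\rho)$ products. Once $\widehat T$ is diagonalized, each value of $\mu$ requires $O(mL)$ scalar function evaluations.

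**Remark 3.5.** For a Hermitian matrix and a complex Gaussian vector, the bound in Lemma 3.1 becomes $\sum_je_j/(Q^2-1)$. The proof then gives a failure probability $O(n\sqrt a\,e^{-2a})$ for every $J$. Thus the term $\log J_\theta$ disappears if products with complex vectors have unit cost. We show next that for real products it is unavoidable.

## 4. Lower bound analysis

Let $E\subset\mathbb R$ be a finite union of nondegenerate compact intervals. Let $G_E$ be the Green function of $\Omega=(\mathbb C\cup\{\infty\})\setminus E$ with pole at infinity [16]. This section proves the following statement, in which $L$ is redefined without reference to $\theta$.

**Proposition 4.1.** *There is an absolute constant $m_0$ with the following property. Let $\mu_1,\dots,\mu_J\in\mathbb R\setminus E$ be distinct, let $\gamma=\max_kG_E(\mu_k)$ and $\delta\le\frac13$, and put $L=\log(nJ/\delta^2)$. Assume*
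$$m\ge m_0,\qquad n\ge m^{21},\qquad J\le m,\qquad L\le2m.$$
*Suppose that, for every symmetric $A$ with $\Lambda(A)\subset E\cup\{\mu_1,\dots,\mu_J\}$, an algorithm with $m$ products determines with probability at least $1-\delta$ which of the $\mu_k$ are eigenvalues. Then*
$$2m\gamma>L-6\log L-4 .$$

We argue by contradiction. We construct a random matrix having every $\mu_k$ as an eigenvalue, and show that for each $k$ the algorithm overlooks exactly $\mu_k$ with probability exceeding $\delta/J$. These $J$ errors are disjoint events.

All $o(1)$ terms refer to $m\to\infty$ and are uniform in the other data. Note that $L\ge\log n\to\infty$.

### 4.1. Reduction to moments

A *chain* is a sequence of spaces of real vector polynomials
$$
\mathcal P_0=\mathbb R^m,\qquad \mathcal P_t=\mathcal P_{t-1}+\operatorname{span}\{zp_t(z)\},\quad p_t\in\mathcal P_{t-1},\quad t=1,\dots,m .
$$
Put $\mathcal X_t=\operatorname{span}\{pq^T+qp^T:p,q\in\mathcal P_t\}$ and $\mathcal X=\mathcal X_m$. Elements of $\mathcal X$ have degree at most $2m$.

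Given $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and independent $g_i\sim\mathcal N(0,I_m)$, the *moment* of a matrix polynomial $\Xi$ is $\sum_ig_i^T\Xi(\lambda_i)g_i$. A *moment procedure* chooses $p_t$ from a private seed and the moments on $\mathcal X_{t-1}$. It computes its output from the seed and the moments on $\mathcal X$.

The next lemma is a version of the block Krylov reduction of Chewi et al. [8] that retains only the moments actually used.

**Lemma 4.2.** *For every algorithm with $m$ products there is a moment procedure with the following property. For every $D$, its output has the same distribution as the output of the algorithm on $O^TDO$, where $O$ is a Haar orthogonal matrix.*

*Proof.* Let $x_1,\dots,x_m$ be the columns of the matrix with rows $g_i^T$. For a vector polynomial $p$ with components $p^{(j)}$, put $\Phi p=\sum_jp^{(j)}(D)x_j$. Each inner product $(\Phi p)^T\Phi q$ is a moment.

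We generate $O$ gradually. Given its restriction to a subspace $U$, it is a uniformly distributed isometry from $U^\perp$ onto $(OU)^\perp$. This remains true when $U$ is enlarged by revealing the image or the preimage of a vector determined by the past.

Start with $U=\{0\}$. Before step $t$, the procedure holds a linear map $\psi:U\to\mathcal P_{t-1}$ with $Ou=\Phi\psi u$, and it has used only $x_1,\dots,x_{t-1}$.

If the query $v_t$ has a nonzero component in $U^\perp$, map that component, normalized, to the normalized projection of $x_t$ on $(OU)^\perp$. This vector has the required uniform distribution. Extend $U$ and $\psi$ accordingly.

Now set $p_t=\psi v_t$, so that $DOv_t=\Phi(zp_t)$. If this vector has a nonzero component in $(OU)^\perp$, use the seed to draw the preimage of the normalized component uniformly from the unit sphere of $U^\perp$. Extend $U$ and $\psi$ again.

The answer $O^TDOv_t$ is now known, and all projections and norms were computed from the permitted moments. ∎

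### 4.2. Growth of the polynomials in a gap

A chain may use all $m$ starting vectors and mix them adaptively. Nevertheless, its total growth outside $E$, measured by a determinant, is essentially that of one polynomial of degree $m$.

**Lemma 4.3.** *Let $\mu\in\mathbb R\setminus E$, and let $\omega$ be the harmonic measure of $\Omega$ at $\mu$. Every chain has the following properties.*

1. *For $\Xi\in\mathcal X$, the polynomial $\operatorname{tr}(\Xi^2)-(\operatorname{tr}\Xi)^2$ has degree at most $2m$.*
2. *There is a real symmetric matrix $K\succeq I$ with $\det K\le2e^{2mG_E(\mu)}$ such that*
$$\|K^{-1/2}\Xi(\mu)K^{-1/2}\|_F^2\le\int_E\|\Xi\|_F^2\,d\omega\qquad(\Xi\in\mathcal X).$$

*Proof.* (1) For $p,q\in\mathcal P_t$, the exterior product $p\wedge q$ has degree at most $t$. This follows by induction, because $zp_t\wedge zp_t=0$. Write $\Xi=\Psi S\Psi^T$, where $S$ is constant and the columns of $\Psi$ lie in $\mathcal P_m$. By the Cauchy–Binet formula, the $2\times2$ minors of $\Xi$ have degree at most $2m$. The stated polynomial is $-2$ times the sum of the principal ones.

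(2) Let $\pi:\mathbb D\to\Omega$ be a universal covering map from the unit disk, with $\pi(0)=\mu$. Its poles $a_1,a_2,\dots$ are simple. Let $b_i$ be the Blaschke factor vanishing at $a_i$. Myrberg's theorem [19, Chapter XI] states that $b=\prod_ib_i$ converges and that $|b|=e^{-G_E\circ\pi}$.

Fix $i_0$. We construct holomorphic contractive matrix functions $B_t$ on $\mathbb D$ such that $B_t(p\circ\pi)$ has no pole at $a_1,\dots,a_{i_0}$ for any $p\in\mathcal P_t$. Take $B_0=I$. The function $\pi B_{t-1}(p_t\circ\pi)$ has at most simple poles at these points. Remove them one at a time by multiplying on the left by a Blaschke–Potapov factor [15]
$$I-(1-b_i)ee^*,$$
where $e$ is a unit vector along the current residue at $a_i$. Applying the same factors to $B_{t-1}$ gives $B_t$. Each factor has determinant $b_i$.

Put $B=B_m\prod_{i>i_0}b_i^m$. Then $B(p\circ\pi)$ is holomorphic on $\mathbb D$ for all $p\in\mathcal P_m$. For $i_0$ large enough,
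$$|\det B(0)|^2\ge\tfrac12e^{-2mG_E(\mu)} .$$

For $\Xi\in\mathcal X$, the function $H=B(\Xi\circ\pi)B^T$ is holomorphic. The function $e^{-4mG_E}\|\Xi\|_F^2$ is locally the squared norm of a holomorphic function on $\Omega$, including at infinity, so it is subharmonic. It is therefore bounded by the harmonic function $h$ with boundary values $\|\Xi\|_F^2$. Hence $\|b^{2m}H\|_F^2\le h\circ\pi$.

By F. Riesz's theorem, dividing out a Blaschke product of zeros preserves the Hardy space norm [12, Chapter 2]. Applying this entrywise gives
$$
\|H(0)\|_F^2\le\|H\|_{H^2}^2=\|b^{2m}H\|_{H^2}^2\le h(\mu)=\int_E\|\Xi\|_F^2\,d\omega .
$$

It remains to replace $B(0)$ by a real matrix. Let $M=B(0)^*B(0)\preceq I$, and let $S$ be the geometric mean of $M$ and $\overline M$. This is the positive definite solution of $SM^{-1}S=\overline M$, and the mean is symmetric and monotone in its arguments [4, Chapter 4]. Thus $S$ is real, $S\preceq I$, and $\det S=\det M$.

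The matrix $M'=S^{-1/2}MS^{-1/2}$ satisfies $\overline{M'}=M'^{-1}$. Put $Y=S^{1/2}\Xi(\mu)S^{1/2}$. In an eigenbasis of $M'$, with eigenvalues $d_i$,
$$
\|H(0)\|_F^2=\operatorname{tr}(M'YM'^{-1}Y)=\sum_{i,j}\frac{d_i}{d_j}|Y_{ij}|^2\ge\|Y\|_F^2,
$$
since $|Y_{ij}|=|Y_{ji}|$. Take $K=S^{-1}$. ∎

### 4.3. Choosing the hard instances

Suppose that the conclusion of Proposition 4.1 fails. Define
$$
N=\frac n{3J},\qquad R=\frac{nJ}{27\delta^2L^6},\qquad \beta=\frac{\sqrt N}{L^3},\qquad c_1=\frac{\beta^2}R=\frac{9\delta^2}{J^2},\qquad\sigma=m^2\sqrt n .
$$
Since $\log54<4$, for large $m$ we have
$$
2e^{2m\gamma}\le R\le e^L,\qquad c_1\le1,\qquad \sqrt R\ge\beta\ge m^6. \tag{4.1}
$$

Let $\omega_k$ be the harmonic measure at $\mu_k$. We claim that there are nodes $z_1,\dots,z_r\in E$ with $r\le9m^2$, weights $\omega_{kj}\ge0$, and real numbers $\ell_{kj}$ with $\sum_j|\ell_{kj}|\le R$, such that
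$$
\int p\,d\omega_k=\sum_j\omega_{kj}p(z_j)\quad(\deg p\le4m),\qquad p(\mu_k)=\sum_j\ell_{kj}p(z_j)\quad(\deg p\le2m). \tag{4.2}
$$
For each $k$, Carathéodory's theorem gives the first rule with $4m+1$ nodes. For the second, the Bernstein–Walsh inequality gives $|p(\mu_k)|\le e^{2m\gamma}\max_E|p|$. By separation, $R^{-1}(1,\mu_k,\dots,\mu_k^{2m})$ lies in the convex hull of the vectors $\pm(1,z,\dots,z^{2m})$, $z\in E$. Thus $2m+2$ nodes suffice. Taking the union of all these nodes proves the claim.

Choose numbers $\nu_j$ with sum $n$ such that
$$
\nu_j\ge\frac n{3r}+N\sum_k\Big(\omega_{kj}+\frac{|\ell_{kj}|}R\Big). \tag{4.3}
$$
This is possible because the right-hand sides sum to at most $n$. Given $k$ and $c\in[0,c_1]$, put $\nu_j^c=\nu_j+c\ell_{kj}$. By (4.3), $|\nu_j^c-\nu_j|\le L^{-6}\nu_j$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^r$ onto the vectors with zero sum. Draw $\zeta\sim\mathcal N(0,\sigma^2\Pi)$, and replace it by $0$ if $\|\zeta\|_\infty>m\sigma$. We use two kinds of random spectra.

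- The *$(k,c)$-instance* has simple eigenvalues at the $\mu_i$ with $i\ne k$. For $j<r$, the node $z_j$ is an eigenvalue of multiplicity $n_j=\lfloor\nu_j^c+\zeta_j\rfloor$. The multiplicity $n_r$ of $z_r$ brings the dimension to $n$.
- The *full instance* is defined in the same way, with $c=0$ and with all $J$ points $\mu_i$ present.

In both cases $n_j=\nu_j^c+\zeta_j+O(m^2)$ and $n_j>m+1$ for every $j$. The moment of $\Xi$ is
$$
\sum_j\operatorname{tr}(W_j\Xi(z_j))+\sum_{i:\ \mu_i\text{ present}}g_i^T\Xi(\mu_i)g_i. \tag{4.4}
$$
Given $\zeta$, the $W_j$ are independent $m\times m$ Wishart matrices with $n_j$ degrees of freedom. The $g_i$ are independent standard Gaussian vectors.

### 4.4. Gaussian approximation

Let $\mathcal H$ be the space of $r$-tuples of real symmetric $m\times m$ matrices. Extend the procedure of Lemma 4.2 to all $W\in\mathcal H$, letting it take $p_t=0$ and give an arbitrary output whenever its instructions are undefined. Define
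$$\widehat W_j=(\nu_j^c+\zeta_j)I+\sqrt{\nu_j^c}\,Z_j .$$
Here $\zeta$ is not truncated, and the $Z_j$ are independent symmetric matrices with density proportional to $e^{-\|Z\|_F^2/4}$.

Since $\delta$ may be very small, we need a multiplicative form of the Gaussian approximation of Wishart matrices [5].

**Lemma 4.4.** *For every measurable $\chi:\mathcal H\to[0,1]$,*
$$\mathbb E\chi(\widehat W)\le(1+o(1))\,\mathbb E\chi(W)+e^{-m^2/3}.$$

*Proof.* Condition on $\zeta$ with $\|\zeta\|_\infty\le m\sigma$, and use the $Z_j$ as coordinates on $\mathcal H$. Let $\mathcal B$ be the set where $\sum_j\|Z_j\|_F^2\le m^5$.

Under the Gaussian law, this sum is twice a $\chi^2$ variable with at most $9m^4$ degrees of freedom. So the probability that $\zeta$ is out of range or that $\widehat W\notin\mathcal B$ is at most $e^{-m^2/3}$. Under the Wishart law the sum has mean $O(m^4)$, so $\mathcal B$ has probability $1-o(1)$.

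Put $n_j'=n_j-m-1$ and $D_j=W_j-n_j'I=\sqrt{\nu_j^c}\,Z_j+O(m^2)I$. On $\mathcal B$, the logarithm of the Wishart density is, up to a constant,
$$
\sum_j\Big(\frac{n_j'}2\log\det\Big(I+\frac{D_j}{n_j'}\Big)-\frac{\operatorname{tr}D_j}2\Big)
=-\sum_j\frac{\|D_j\|_F^2}{4n_j'}+O\Big(\sum_j\frac{\|D_j\|_F^3}{n_j'^2}\Big).
$$
We have $\nu_j^c\ge n/(30m^2)$ and $n_j'/\nu_j^c=1+O(m^5/\sqrt n)$. The expression therefore equals $-\frac14\sum_j\|Z_j\|_F^2+O(m^{10}/\sqrt n)$.

Thus the ratio of the Wishart density to the Gaussian density is constant on $\mathcal B$ up to a factor $1+o(1)$. Integration over $\mathcal B$ shows that this constant is $1+o(1)$, and the lemma follows. ∎

For $X\in\mathcal H$, let $t_j=\operatorname{tr}X_j$, and let $\bar t$ be the average of the $t_j$. The variance of $\sum_j\operatorname{tr}(\widehat W_jX_j)$ is $\|X\|^2+2c\sum_j\ell_{kj}\|X_j\|_F^2$, where
$$\|X\|^2:=2\sum_j\nu_j\|X_j\|_F^2+\sigma^2\|\Pi t\|_2^2 .$$
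From now on $\mathcal H$ carries this norm and the associated inner product.

We have $\|\Pi t\|_2\le\|X\|/\sigma$, and (4.3) gives $|\bar t|\le\sqrt{2m/n}\,\|X\|$. Since $\sum_j\ell_{kj}=1$ and $cR\le n$, it follows that
$$
\Big|\sum_j\ell_{kj}t_j\Big|\le|\bar t|+R\|\Pi t\|_2\le\alpha_0\|X\|,\qquad\alpha_0:=2R/\sigma, \tag{4.5}
$$
and
$$
c\Big|\sum_j\ell_{kj}t_j^2\Big|\le\bar t^{\,2}+2n|\bar t|\,\|\Pi t\|_2+n\|\Pi t\|_2^2=O(m^{-3/2})\|X\|^2 .
$$
The quadratic form $c\sum_j\ell_{kj}t_j^2$ has rank at most $r$. Subtracting twice this form from the variance gives a Gaussian law at relative entropy $O(rm^{-3})=o(1)$ from that of $\widehat W$. By Pinsker's inequality, probabilities change by $o(1)$. The new variance is
$$
\|X\|^2+2c\sum_j\ell_{kj}\big(\|X_j\|_F^2-(\operatorname{tr}X_j)^2\big)\ \ge\ \tfrac12\|X\|^2. \tag{4.6}
$$

Let $\mathbb P_{k,c}$ describe the procedure run on (4.4), with $\mu_k$ absent and with $W$ Gaussian of mean $(\nu_j^cI)_j$ and variance (4.6). Let $\mathbb P_*$ be the same model with $c=0$ and all points present. Let $\mathcal A_k$ be the event that the procedure declares $\mu_k$, and no other $\mu_i$, not to be an eigenvalue.

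The $\mathcal A_k$ are disjoint. All of them are errors on the full instance, while $\mathcal A_k$ is the correct answer on the $(k,c)$-instance. Lemmas 4.2 and 4.4, together with $\delta\ge e^{-L/2}\ge e^{-m}$, give
$$
\sum_k\mathbb P_*(\mathcal A_k)\le(1+o(1))\delta,\qquad \mathbb P_{k,c}(\mathcal A_k)\ge\tfrac23-o(1). \tag{4.7}
$$

### 4.5. The likelihood of a transcript

Fix $k$, and write $\mu=\mu_k$ and $\ell_j=\ell_{kj}$. Also fix the seed and the vectors $g_i$ with $i\ne k$, whose distribution is the same in both models. Define $y\in\mathcal H$ by
$$\langle y,X\rangle=\sum_j\operatorname{tr}\big((W_j-\nu_jI+\ell_jgg^T)X_j\big),$$
where $g=g_k$ under $\mathbb P_*$ and $g=0$ under $\mathbb P_{k,c}$.

Identify $\Xi\in\mathcal X$ with $(\Xi(z_j))_j\in\mathcal H$. By (4.2), these values determine $\Xi(\mu)$, and observing the moment of $\Xi$ is equivalent to observing $\langle y,\Xi\rangle$. After orthonormalization, the procedure observes coordinates $y_i=\langle y,e_i\rangle$, where $e_i$ depends on $y_1,\dots,y_{i-1}$. The list $\tau$ of observed coordinates is the *transcript*. It determines $\mathcal X$, the projection $y_{\mathcal X}$ of $y$ on $\mathcal X$, and the output.

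The following form of the likelihood principle lets us treat $\mathcal X$ as fixed.

**Lemma 4.5.** *If $y$ has density $p$, then the transcript has density $\int_{\mathcal X^\perp}p(y_{\mathcal X}+y')\,dy'$ with respect to Lebesgue measure on transcripts of each length.*

*Proof.* Complete the $e_i$ to an orthonormal basis of $\mathcal H$ by a fixed rule. The map from $y$ to its full list of coordinates is a norm-preserving bijection. By successive conditioning, it preserves the standard Gaussian law. It therefore preserves Lebesgue measure. Now integrate out the unobserved coordinates. ∎

For a symmetric matrix $M$, define $\Delta M\in\mathcal X$ by $\langle\Delta M,\Xi\rangle=\operatorname{tr}(M\Xi(\mu))$, so that $\Delta^*\Xi=\Xi(\mu)$. Let $K$ be given by Lemma 4.3, and put $\widetilde K=K+mI$. By (4.1)–(4.3) and (4.5),
$$
\det K\le R,\qquad\|\Delta M\|\le\frac{\|K^{1/2}MK^{1/2}\|_F}{\sqrt{2N}},\qquad\|\Delta I\|\le\alpha_0. \tag{4.8}
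$$

Let $\varphi$ be the standard Gaussian density on $\mathcal X$. Under $\mathbb P_*$ the transcript has density
$$p_*(\tau)=\mathbb E_g\,\varphi\big(y_{\mathcal X}-\Delta(gg^T)\big),\qquad g\sim\mathcal N(0,I_m).$$
Under $\mathbb P_{k,c}$ its density $p_c(\tau)$ is the density of $\mathcal N(c\Delta I,\Gamma)$ at $y_{\mathcal X}$, where
$$
\Gamma=I+2c\,\Delta\mathcal J\Delta^*\succeq\tfrac12I,\qquad\mathcal JM=M-(\operatorname{tr}M)I .
$$
Here Lemma 4.3(1) has allowed us to evaluate the sum in (4.6) by the second rule in (4.2).

Put $w=\Gamma^{-1}(y_{\mathcal X}-c\Delta I)$ and $Y=\Delta^*w$. We next bound $Y$. The change of measure in the proof is a device from PAC-Bayesian estimates for quadratic forms [1].

**Lemma 4.6.** *There is a measurable set of* good *pairs $(\tau,c)$ that has $\mathbb P_{k,c}$-probability $1-o(1)$ for each $c$, and on which*
$$
|\operatorname{tr}Y|\le2L\alpha_0,\qquad\pm Y\preceq\frac{2L}{\sqrt N}\widetilde K. \tag{4.9}
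$$

*Proof.* For a fixed $M$, adding $(\ell_jM)_j$ to $W$ multiplies the density of the transcript by $\exp(\operatorname{tr}(YM)-\frac12\langle\Delta M,\Gamma^{-1}\Delta M\rangle)$. Both densities integrate to one, so
$$\mathbb E_{k,c}\exp\big(\operatorname{tr}(YM)-\|\Delta M\|^2\big)\le1 .$$
Apply this with $M=\pm I/\alpha_0$. Apply it also with $M=\pm M_g$, where $M_g=\sqrt N gg^T/m$, and average over an independent $g\sim\mathcal N(0,I_m)$. By Markov's inequality, with probability $1-o(1)$ the first bound in (4.9) holds, and for both signs
$$\mathbb E_g\exp\big(\pm\operatorname{tr}(YM_g)-\|\Delta M_g\|^2\big)\le e^{L/4}.$$
These conditions define the good pairs.

Let $x^T\widetilde Kx\le m$. The relative entropy of $\mathcal N(x,K^{-1})$ with respect to $\mathcal N(0,I)$ is at most $\frac12(\|x\|_2^2+\log\det K)\le\frac12(1+L)$. Every Gaussian vector $\eta$ satisfies
$$\mathbb E\|\eta\|_2^4\le3\big(\mathbb E\|\eta\|_2^2\big)^2. \tag{4.10}$$
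Hence, for $g\sim\mathcal N(x,K^{-1})$, (4.8) gives $\mathbb E\|\Delta M_g\|^2\le6$. Changing measure and applying Jensen's inequality, we obtain
$$
\frac{\sqrt N}m\big|x^TYx+\operatorname{tr}(YK^{-1})\big|\le6+\frac{1+L}2+\frac L4\le L .
$$
Comparison with the case $x=0$ gives $|x^TYx|\le2Lm/\sqrt N$, which is the second bound. ∎

### 4.6. Hiding one eigenvalue

We now show that an eigenvalue at $\mu$ can imitate a change in the multiplicities on $E$. Let $\phi$ be the standard Gaussian density on $\mathbb R$.

**Lemma 4.7.** *For every transcript,*
$$
p_*(\tau)\ge(1-o(1))\int_{|u|\le\sqrt{c_1}}\mathbf 1\{(\tau,u^2)\text{ is good}\}\,p_{u^2}(\tau)\,\phi(u)\,du .
$$

*Proof.* Let $\kappa_1\ge\dots\ge\kappa_m\ge1$ be the eigenvalues of $K$, and let $v$ be a unit eigenvector for $\kappa_1$. Put
$$
P=I-vv^T,\quad s=\operatorname{tr}(P\widetilde K),\quad\alpha'=\frac s{\sqrt N},\quad\alpha=\min\Big\{\alpha_0,\frac{\kappa_1+m+s}{\sqrt N}\Big\}.
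$$
Since $\det K\le e^L$, at most $1.5L$ of the $\kappa_i$ exceed $2$. Therefore
$$m^2+\sum_i\min\{\kappa_i,\beta\}\le2L\beta. \tag{4.11}$$
Fix $u$ such that $c=u^2\le c_1=N/(L^6R)$ and $(\tau,c)$ is good.

*Step 1: decomposition of the covariance.* Define $\Theta:v^\perp\to\mathcal X$ by $\Theta\xi=\Delta(v\xi^T+\xi v^T)$. Splitting a matrix into blocks along $v$ and $v^\perp$ gives
$$
\Gamma=I+c\,\Theta\Theta^*+\mathcal R,\qquad\mathcal R=2c\,\Delta\mathcal E\Delta^*,
$$
where $\mathcal EM=PMP-(\operatorname{tr}M)P-\operatorname{tr}(PM)(I-P)$.

By (4.8), $\|\Delta I\|\le\alpha$. Both $\|\Delta P\|$ and the Frobenius norm of the map $M\mapsto\Delta(PMP)$ are at most $\alpha'$. By (4.9), $|\operatorname{tr}Y|\le2L\alpha$ and $\|PYP\|_*\le2L\alpha'$, where $\|\cdot\|_*$ is the nuclear norm. Consequently
$$
\|\mathcal R\|_*+\|\mathcal Rw\|+|\langle w,\mathcal Rw\rangle|=O\big(L^2c\,\alpha'(\alpha+\alpha')\big). \tag{4.12}
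$$

We claim that this is $o(1)$. If $s\le4m^2$, then $c\alpha'\alpha_0\le8L^{-6}$ and $c\alpha'^2\le L^{-6}$. If $s>4m^2$, then
$$\tfrac34s\le\sum_{i\ge2}(\kappa_i-1)\le\prod_{i\ge2}\kappa_i\le R/\kappa_1 .$$
In this case $s\le m^2+2m+1.5L\kappa_1$ also implies $s\le3L\kappa_1$. So $c\alpha'(\alpha+\alpha')=O(L^{-5})$, which proves the claim. We also obtain
$$c\|\Theta\|_F^2\le c\kappa_1s/N=O(L^{-6})\qquad\text{if }s>4m^2. \tag{4.13}$$

Put $h=u\Theta^*w=2uPYv$. By (4.9),
$$\|h\|_2^2\le\frac{16(\kappa_1+m)(\kappa_2+m)}{L^4R}. \tag{4.14}$$
We have $y_{\mathcal X}-c\Delta I=\Gamma w$ and $(\Gamma-I)w=u\Theta h+\mathcal Rw$. For any $g$, write $M=gg^T-cI$. Expanding the two Gaussian densities and using (4.12) gives
$$
\begin{aligned}
\log\frac{\varphi(y_{\mathcal X}-\Delta(gg^T))}{p_c(\tau)}
={}&\tfrac12\log\det(I+c\,\Theta^*\Theta)-\tfrac12\|h\|_2^2+\operatorname{tr}(YM)\\
&-\tfrac12\|u\Theta h+\mathcal Rw-\Delta M\|^2+o(1),
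\end{aligned} \tag{4.15}
$$
where the $o(1)$ term does not depend on $g$.

*Step 2: the case $\kappa_2<\beta$.* By (4.11), $s\le2L\beta$, so $\alpha'\le2L^{-2}$. Condition on $v^Tg=u$, and write
$$g=uv+g',\qquad g'=h+\xi,\qquad M'=g'g'^T-cP .$$
Then $\operatorname{tr}(YM)=h^Tg'+\operatorname{tr}(YM')$ and $\Delta M=u\Theta g'+\Delta M'$.

Integrate the exponential of (4.15) against the standard Gaussian density of $g'\in v^\perp$. Completing the square gives
$$
\frac{\mathbb E_{g'}\varphi(y_{\mathcal X}-\Delta(gg^T))}{p_c(\tau)}
=e^{o(1)}\,\mathbb E_\xi\exp\Big(\operatorname{tr}(YM')+\langle u\Theta\xi,e'\rangle-\tfrac12\|e'\|^2\Big), \tag{4.16}
$$
where $e'=\mathcal Rw-\Delta M'$ and $\xi\sim\mathcal N(0,(I+c\,\Theta^*\Theta)^{-1})$.

We show that the exponent has mean $o(1)$. First,
$$(\kappa_1+m)(\kappa_2+m)^2=O(Rs).$$
If $\kappa_2\ge m$, this follows from $\kappa_1\kappa_2\le R$ and $\kappa_2+m\le s$. Otherwise it follows from $\kappa_1+m\le2R$ and $s\ge m^2-1$.

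Thus (4.14) gives $h^T\widetilde Kh\le s$ for large $m$, and hence $\mathbb E_\xi\,g'^T\widetilde Kg'\le2s$. By (4.8)–(4.10),
$$
|\mathbb E_\xi\operatorname{tr}(YM')|\le6L\alpha'=o(1),\qquad\mathbb E_\xi\|\Delta M'\|^2=O(\alpha'^2).
$$
In particular, $\mathbb E_\xi\|e'\|^2=o(1)$.

Finally, $\xi$ is centered and $\mathbb E_\xi\|u\Theta\xi\|^2\le\min\{m,c\|\Theta\|_F^2\}$. The mean of the remaining term is therefore
$$-\mathbb E_\xi\langle u\Theta\xi,\Delta M'\rangle=O\big(\alpha'\min\{m,c\|\Theta\|_F^2\}^{1/2}\big).$$
For $s\le4m^2$ this is $O(m^{5/2}/\sqrt N)=o(1)$. For $s>4m^2$ it is $o(1)$ by (4.13).

By Jensen's inequality, (4.16) is at least $1-o(1)$. Since $v^Tg$ has density $\phi$, integration over $u$ proves the lemma in this case.

*Step 3: the case $\kappa_2\ge\beta$.* Now $s>4m^2$. By (4.13) and (4.14), both $c\|\Theta\|_F^2$ and $\|h\|_2$ are $o(1)$.

Let $\Sigma$ have the eigenvectors of $K$ and the eigenvalues $\min\{1,\beta/\kappa_i\}$. At least two of the $\kappa_i$ are no smaller than $\beta$, so
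$$\det\Sigma\ge\beta^2/R=c_1,\qquad cI\preceq(\beta/\kappa_1)I\preceq\Sigma\preceq I .$$
By (4.11), $\operatorname{tr}(\widetilde K\Sigma)\le2L\beta$. For $g\sim\mathcal N(0,\Sigma)$, (4.8)–(4.10) then give
$$|\mathbb E\operatorname{tr}(YM)|\le4/L,\qquad\mathbb E\|\Delta M\|^2=O(L^{-4}).$$
Hence (4.15) has mean $o(1)$ under this law.

The density of $\mathcal N(0,I)$ is everywhere at least $\sqrt{\det\Sigma}$ times that of $\mathcal N(0,\Sigma)$. Jensen's inequality gives $p_*(\tau)\ge(1-o(1))\sqrt{c_1}\,p_c(\tau)$ for every good $c$. Since $\int_{|u|\le\sqrt{c_1}}\phi(u)\,du\le\sqrt{c_1}$, the lemma follows. ∎

*Proof of Proposition 4.1.* Integrate Lemma 4.7 over the transcripts in $\mathcal A_k$, and average over the seed and the $g_i$ with $i\ne k$. By Lemma 4.6 and the second inequality in (4.7),
$$\mathbb P_*(\mathcal A_k)\ge\big(\tfrac23-o(1)\big)\int_{|u|\le3\delta/J}\phi(u)\,du .$$
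For $0\le t\le1$, concavity gives $\int_{|u|\le t}\phi(u)\,du\ge0.68\,t$. Therefore $\sum_k\mathbb P_*(\mathcal A_k)\ge(1.36-o(1))\delta$. For large $m$ this contradicts the first inequality in (4.7). ∎

## 5. Final result

### 5.1. The optimal number of products

We return to the notation of Section 2. Let $m_*$ be the least number of products used by a $(\theta,\delta,J)$-reliable algorithm in dimension $n$.

**Theorem 5.1.** *Let $0<\theta\le\frac12$, $0<\delta\le\frac13$, $1\le J\le\infty$ and $L=\log(n\min\{J,1/\theta\}/\delta^2)$. There is an absolute constant $C$ such that, whenever $n\ge(L/\theta)^{21}$,*
$$
\frac{L-9\log L-C}{\log\frac{1+\theta}{1-\theta}}\ \le\ m_*\ \le\ \frac{L+\log L+20}{\log\frac{1+\theta}{1-\theta}} .
$$
*The upper bound holds for every $n$ and is attained by a single Lanczos run.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound we may assume that $L$ is large, by enlarging $C$ at the end. We first choose $E\subset[-1,1]$ and points $\mu_1,\dots,\mu_{J'}$ in distinct gaps of $E$ such that
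$$
\frac{J_\theta}{L^3}\le J'\le J_\theta,\qquad\operatorname{dist}(\mu_k,E)\ge\theta(1+|\mu_k|),\qquad2G_E(\mu_k)\le\rho\,(1+O(1/L)). \tag{5.1}
$$
Recall that if $E$ is the full preimage of $[-1,1]$ under a real polynomial $p$ of degree $q$, then $G_E(\mu)=q^{-1}\operatorname{arccosh}|p(\mu)|$ for real $\mu\notin E$ [16, Section 5.2].

If $J_\theta\le L^3$, take $E=[-1,-\theta]\cup[\theta,1]$, $J'=1$ and $\mu_1=0$. The quadratic in the definition of $f$ gives $G_E(0)=\rho/2$.

If $J_\theta>L^3$, then $\theta<L^{-3}$. Put $q=2\lceil1/(\theta L)\rceil$ and $\varepsilon=q\theta(1+2/L)=O(1/L)$, and take
$$
E=\{z\in[-1,1]:|\mathcal T_q(z)|\le\cos\varepsilon\},\qquad J'=\lfloor J_\theta/L^2\rfloor,\qquad\mu_k=\sin(k\pi/q).
$$
Since $|\mathcal T_q(\sin t)|=|\cos qt|$, the gap containing $\mu_k$ is the image under the sine of the interval $|t-k\pi/q|<\theta(1+2/L)$. Also $k\pi/q\le\pi/(2L)$. Therefore
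$$
\operatorname{dist}(\mu_k,E)\ge\theta(1+2/L)\cos(2/L)\ge\theta(1+\mu_k),
$$
$$
G_E(\mu_k)=q^{-1}\operatorname{arccosh}(1/\cos\varepsilon)=\theta\,(1+O(1/L)).
$$
This proves (5.1).

Suppose that $\Lambda(A)\subset E\cup\{\mu_1,\dots,\mu_{J'}\}$. By (5.1), each $\mu_k$ is either an eigenvalue or $\theta$-separated. A reliable algorithm therefore solves the problem of Proposition 4.1, with the parameter
$$L'=\log(nJ'/\delta^2)\in[L-3\log L,\ L].$$
Let $m=\lfloor(L-9\log L-C)/\rho\rfloor$. For a suitable absolute constant $C$, (5.1) gives $2m\gamma\le L'-6\log L'-4$. For large $L$ we also have $\max\{m_0,J',L'/2\}\le m\le L/\theta$, and so $n\ge m^{21}$. By Proposition 4.1, no reliable algorithm uses at most $m$ products. ∎

### 5.2. Literature comparison

The closest work is [3], from which we take the problem, the definition of relative width, and the use of one Lanczos run for all $\mu$. The table lists $\rho m$ up to $O(\log L)$, with $\|x\|_2^2$ replaced by its mean $n$. Its upper right entry is obtained by replacing $\delta$ with $\theta\delta$ in (1.1).

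| | one gap | all gaps |
|---|---|---|
| Count (1.1), under the assumptions of [3] | $\log(n\theta^{-1/2}\delta^{-2})$ | $\log(n\theta^{-5/2}\delta^{-2})$ |
| Upper bound, all $n$ | $\log(n\delta^{-2})$ | $\log(n\theta^{-1}\delta^{-2})$ |
| Lower bound, $n\ge(L/\theta)^{21}$ | $\log(n\delta^{-2})$ | $\log(n\theta^{-1}\delta^{-2})$ |

For example, let $\delta$ be fixed and $\theta=n^{-\epsilon}$. For all gaps, the coefficient of $\rho^{-1}\log n$ drops from $1+5\epsilon/2$ to $1+\epsilon$, and the latter is optimal for $\epsilon<1/21$. We have not optimized the constant $20$, so for moderate $\theta$ Algorithm 1 may use more iterations than (1.1).

Excluding eigenvalues through the coefficients of a random vector is a classical idea. It is used for extreme eigenvalues in [10, 11, 13], and for intervals, with contour integrals, in [7]. Remark 3.3 is a direct application of it. The additional ingredient in Theorem 3.2 is the local threshold in (2.4), which makes the failure probability grow like $\sqrt J$ rather than $J$.

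Simchowitz, El Alaoui and Recht [17, 18] proved lower bounds of order $\log n$ for detecting an extreme eigenvalue and approximating its eigenvector. Chewi et al. [8] combined a block Krylov reduction with matched moments and the Gaussian approximation of Wishart matrices. Their approach underlies Sections 4.1, 4.3 and 4.4 and was developed further in [2, 6, 9, 14]. In particular, [9] obtains the complexity of linear systems within a factor of about four, and [6] uses Green functions to determine the one-sided complexity of linear systems up to constant factors. These results concern other tasks, and we know of no earlier lower bound that gives the sharp joint dependence on $n$, $\delta$ and $J$.

That dependence rests on Lemmas 4.3 and 4.7, which control the probability of hiding an eigenvalue up to powers of $L$. A loss polynomial in $m$ would be as large as the effect of the number of gaps.

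## 6. Conclusions

A single Lanczos run, followed by a locally calibrated filter test, finds all gaps of relative width $\theta$ with a simultaneous guarantee and with no assumption on the Ritz values. For $n\ge(L/\theta)^{21}$, no adaptive randomized algorithm can save more than $O(\theta^{-1}\log L)$ products. In this range, the choice of one starting vector made in [3] is thus asymptotically optimal among all matrix-vector algorithms.

The exponent $21$ comes from the elementary estimate in Lemma 4.4, and we have not determined the optimal cost for smaller $n$. The lower bound does not cover methods that read the entries of $A$ or exploit a known sparsity pattern. We have not tested Algorithm 1 numerically or analyzed it in finite precision.
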